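# Annealing with a Reused List of Samples: Quenched Metastability and the Critical Growth of the Cycle Length

Claude

*Autonomous unpublished manuscript*

## Abstract

The recursion $X_{n+1}=X_n+a_nb(X_n,\xi_n)+a_n\psi_n$ is considered when the $\xi_n$ run cyclically through one list of $m$ independent samples. The state space is a torus, the $\psi_n$ are standard Gaussian, $b$ is bounded and Lipschitz in $x$, and its mean is $-\nabla\bar B$, where $\bar B$ has finitely many critical points.

Let the gain be $\varepsilon\to0$, with $m\to\infty$ and $\varepsilon\log m\to\theta$. For all but finitely many $\theta$ we find, for a typical list, the exponents of the transition probabilities between wells on noncritical exponential time scales, and the minima at which the process settles. They come from a Freidlin–Wentzell hierarchy whose costs are functions rather than numbers. The selected minima are global if $\theta=0$. In general they are within $O(\sqrt\theta)$ of optimal, and this order is sharp.

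For $a_n=A_0/\log(n+A_1)$, let the list length $m(n)\to\infty$ be constant on dyadic blocks of time. The algorithm then spends most of its time near the global minima, for every such problem and all large $A_0$, if and only if $m(n)=n^{o(1)}$.

**Key words.** Stochastic approximation, simulated annealing, cyclic sampling, quenched large deviations, metastability, random energy model

## 1. Introduction

Consider the algorithm

$$X_{n+1}=X_n+a_nb(X_n,\xi_n)+a_n\psi_n, \tag{1.1}$$

where $b(x,\xi)$ is a Monte Carlo estimate of $-\nabla\bar B(x)$ and the $\psi_n$ are artificial Gaussian variables. Kushner [1] analyzed it with $a_n=A_0/\log(n+A_1)$. The two noises enter at the same order, so with independent samples the algorithm can settle in a minimum which is not global. His remedy was to run cyclically through a list of $m$ samples. For fixed $m$ the sampling noise then drops out of the action functional, and the average of the $m$ sampled objectives is minimized. He closes by suggesting that the cycle length could be allowed to grow.

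How fast may it grow, and what happens if it grows faster? We answer this for the simplest list. Independent samples $\zeta_0,\zeta_1,\dots$ are drawn once, and

$$\xi_n=\zeta_{n \bmod m}. \tag{1.2}$$

This is also noisy stochastic gradient descent making repeated passes through a data set in a fixed order.

A longer list approximates $\bar B$ better, but it contains rarer accidents. With gain $\varepsilon$, a barrier is crossed in order $1/\varepsilon$ steps. A list of length $e^{\theta/\varepsilon}$ contains stretches of that many samples whose probability is as small as $e^{-\theta/\varepsilon}$, and they recur on every pass. Still rarer stretches never occur. So the list supplies a limited amount of help in crossing a barrier, and the Gaussian noise must supply the rest. With several wells, it also matters how close together the helpful stretches lie.

Section 2 gives the assumptions (a torus, bounded Lipschitz $b$, finitely many critical points) and a finite procedure which accounts for these effects. Section 3 treats the transition probabilities conditional on an i.i.d. sample sequence. Section 4 contains the main result, Theorem 2: for all but finitely many $\theta$, the procedure describes (1.1)–(1.2). Section 5 gives the $\sqrt\theta$ bound and the growth criterion $m(n)=n^{o(1)}$.

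The closest results concern the two extremes, namely a fixed cycle [1] and fresh samples. For fresh samples, Azizian, Iutzeler, Malick and Mertikopoulos [2], [3] give the long-run distribution and the hitting times of stochastic gradient descent. These results average over the samples, and do not apply when an exponentially long list is used repeatedly. The schemes of [4], [5] avoid the bias by making the sampling noise asymptotically negligible. Li [6] shows that the order of sampling from a fixed finite pool affects exit times, but does not treat the present limit.

Several ideas are borrowed. With constant costs, our procedure is the hierarchy of Freidlin and Wentzell [7], organized by successive elimination in the manner of Scoppola [8]. The count of rare stretches is that of the Erdős–Rényi law [9], which Kifer [10] extended to averaging. The formula for one barrier has the form of the free energy of Derrida's random energy model [11], and the nested constraints for several barriers resemble those of its generalization [12]. The new part is the hierarchy with function-valued costs, with its consequences for (1.1).

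## 2. Definitions and Assumptions

**A2.1.** The state space is $\mathbb T=\mathbb R^d/2\pi\mathbb Z^d$, and the samples lie in a compact metric space $\Xi$. The function $b$ is continuous, and is Lipschitz in $x$ uniformly in $\xi$.

**A2.2.** The $\zeta_n$ are i.i.d. with law $\mu$. The $\psi_n$ are i.i.d. $N(0,I)$ and independent of the list.

**A2.3.** $\bar b(x):=\int b(x,\xi)\mu(d\xi)=-\nabla\bar B(x)$, and $\bar B$ has finitely many critical points. Its local minima are $z_1,\dots,z_N$.

Write $\mathbb P,\mathbb E$ for probability and expectation over the samples, and $P$ for probability given the samples. Put $\beta=\sup|b-\bar b|$ and $b(x,\nu)=\int b(x,\xi)\nu(d\xi)$. Let $H$ denote relative entropy.

Consider the controlled equation $\dot\phi=b(\phi,\nu_t)+u_t$, and set $\mathcal H(\nu)=\int_0^TH(\nu_t|\mu)\,dt$. Define

$$G(x,y;s)=\inf\Big\{\tfrac12\int_0^T|u_t|^2dt:\ T\ge0,\ \phi(0)=x,\ \phi(T)=y,\ \mathcal H(\nu)\le s\Big\},$$

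and $G_{ij}(s)=G(z_i,z_j;s)$. This is the cost left to the Gaussian noise when the samples may be as unlikely as $e^{-s/\varepsilon}$.

**Lemma 1.** *$G$ is bounded, nonincreasing and continuous in $s$, and Lipschitz in $(x,y)$ uniformly in $s$. Also $G_{ij}(0)>0$ for $i\ne j$, and*

$$G(x,z;s+s')\le G(x,y;s)+G(y,z;s'), \tag{2.1}$$

$$G(x,y;0)-G(y,x;0)=2(\bar B(y)-\bar B(x)), \tag{2.2}$$

$$\sqrt{G(x,y;0)}\le\sqrt{G(x,y;s)}+\beta\sqrt s. \tag{2.3}$$

**Proof.** Concatenation of paths gives (2.1). Motion along a segment at unit speed with $\nu_t=\mu$ costs at most a constant times its length. This gives boundedness and the Lipschitz property.

Reversing a path gives (2.2). Hence a path from $z_i$ with $\nu_t=\mu$ costs at least twice the greatest height it attains above $\bar B(z_i)$. Since $z_i$ is a strict minimum, $G_{ij}(0)>0$.

Pinsker's inequality gives $|b(x,\nu)-\bar b(x)|^2\le2\beta^2H(\nu|\mu)$. Replace $\nu_t$ by $(1-\alpha)\nu_t+\alpha\mu$, and change $u$ so as to keep $\phi$. Then $\sqrt{G(x,y;(1-\alpha)s)}\le\sqrt{G(x,y;s)}+\alpha\beta\sqrt s$ for $0\le\alpha\le1$. This gives (2.3) and the continuity. Q.E.D.

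A *profile* is a continuous nonincreasing function from $[0,\infty)$ to $[0,\infty)$. It is necessarily uniformly continuous. For an array $G=(G_{ij})$ of profiles, indexed by the pairs $i\neq j$ in a finite set $I$, put

$$\Delta(G)=\min_{i\ne j}\ \min_{r\ge0}\,[G_{ij}(r)+r].$$

This is positive exactly when all $G_{ij}(0)>0$. For $0\le\delta\le\Delta(G)$ define

$$(R_\delta G)_{ij}(s)=\min\Big\{\sum_{l=1}^k\big[G_{i_{l-1}i_l}(r_l)-(\delta-r_l)^+\big]:\ r_l\ge0,\ \sum_{l=1}^k(r_l-\delta)^+\le s\Big\}. \tag{2.4}$$

The minimum is also over all chains of distinct states $i=i_0,\dots,i_k=j$.

The meaning of (2.4) is as follows. In $e^{\delta/\varepsilon}$ trials, a stretch of probability $e^{-r/\varepsilon}$ occurs about $e^{(\delta-r)/\varepsilon}$ times if $r<\delta$. If $r>\delta$, it occurs with probability about $e^{-(r-\delta)/\varepsilon}$.

Each bracket in (2.4) is nonnegative, so $R_\delta G$ obeys the triangle inequality (2.1). It is continuous in $(\delta,s)$, since after a change of total size $\gamma$ in $(\delta,s)$ the numbers $(r_l-\gamma)^+$ are admissible. Also $(R_\delta G)_{ij}(0)\ge\Delta(G)-\delta$, and some entry vanishes at $s=0$ when $\delta=\Delta(G)$.

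**Reduction.** Let $\Delta=\Delta(G)$. Write $i\to j$ if $i=j$ or $(R_\Delta G)_{ij}(0)=0$. This relation is transitive. Take its closed communicating classes as the new states, and discard the other states. For classes $C\ne D$, set $G'_{CD}=(R_\Delta G)_{ij}$ with $i\in C$, $j\in D$.

By the triangle inequality this does not depend on the choice of $i,j$. Since $C$ is closed, $G'_{CD}(0)>0$. The number of states strictly decreases.

**The procedure with parameter $\theta\in[0,\infty]$.** Start at level $h=0$, with the states $\{z_1\},\dots,\{z_N\}$ and the array $(G_{ij})$. While at least two states remain, repeat the following step.

- If the array has not yet been frozen and $\theta<h+\Delta(G)$, *freeze* it. That is, replace each $G_{ij}$ by the constant $(R_{\theta-h}G)_{ij}(0)$, and move to level $\theta$.
- Otherwise, perform a reduction and move to level $h+\Delta(G)$.

We identify each state with the set of minima it contains. Let $K^\theta$ be the last state and $h^\theta$ the last level. Let $\mathcal C$ be the finite set of reduction levels of the procedure with $\theta=\infty$. If $\theta>h^\infty$, then $K^\theta=K^\infty$ and $h^\theta=h^\infty$.

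For $h>0$, let $h'$ be the last level below $h$. Let $I(h)$ and $G$ be the latest set of states and the latest array at level $h'$, and put

$$g_{ij}(h)=(R_{h-h'}G)_{ij}(0).$$

## 3. The Passage Problem for Given Samples

Put $\lambda=e^{1/\varepsilon}$. A sequence $n=n(\varepsilon)$ has *order* $h$ if $\varepsilon\log n\to h$. "With high probability" (w.h.p.) means with $\mathbb P$-probability tending to one. Inequalities are asserted for small $\varepsilon$, and times are rounded to integers.

In this section and the next, the gains are nonrandom and satisfy

$$\sup_n|a_n/\varepsilon-1|\le\sigma(\varepsilon),\qquad \sigma(\varepsilon)\to0. \tag{3.1}$$

To make the one-step kernels identically distributed, we append to the state the sequence of gains still to be used. Suprema and infima over initial states then include all gains satisfying (3.1). This coordinate is suppressed in the notation.

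We first work with a general chain $X$, whose transition kernels at successive times are i.i.d. under $\mathbb P$. A single nonrandom kernel is a special case. Let $P_{t,x}$ be the law of the chain started at $x$ at time $t$, given the kernels. Let $U_i$, $i\in I$, be disjoint sets with union $U$. For $J=[t,t']$ define

$$\underline q_{ij}(J)=\inf_{x\in U_i}P_{t,x}\{X_{t'}\in U_j\},\qquad \bar q_{ij}(J)=\max_{v\in J}\sup_{x\in U_i}P_{v,x}\{X\text{ visits }U_j\text{ in }[v,t']\},$$

$$\operatorname{out}(J)=\sup_xP_{t,x}\{X_{t'}\notin U\},\qquad \operatorname{miss}(J)=\sup_xP_{t,x}\{X\text{ does not visit }U\text{ in }J\}.$$

These variables are independent for intervals with disjoint interiors. The variable $\bar q$ increases with $J$, and $\operatorname{out}$ decreases when $J$ is extended to the left. Also $\operatorname{miss}\le\operatorname{out}$, and $\operatorname{miss}$ is submultiplicative over adjacent intervals.

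For a profile $F$, write $Y\preceq F$ if

$$\mathbb P\{Y>\lambda^{-F(s)+\eta}\}\le\lambda^{-s}\quad\text{for all } s\ge0,\ \eta>0.$$

By continuity of $F$, this implies $Y\le\lambda^{-F(0)+\eta}$ w.h.p. The relation is preserved by finite sums.

We say that **property $D(h,G)$** holds if the following three conditions are met.

- **(D1)** $\operatorname{out}([0,n_0])\to0$ in probability, for some $n_0$ of order $h$.
- **(D2)** $\bar q_{ij}([0,n])\preceq G_{ij}$ for all $i\ne j$ and every $n$ of order $h$.
- **(D3)** For all $i\neq j$, $s\ge0$ and $\eta>0$, there is an $n$ with $\limsup\varepsilon\log n\le h$ such that $\mathbb P\{\underline q_{ij}([0,n])\ge\lambda^{-G_{ij}(s)-\eta}\}\ge\lambda^{-s-\eta}$.

**Lemma 2.** *(a) Divide $[0,L\ell]$ into $L$ blocks of length $\ell$. Call a union of at most $2|I|$ consecutive blocks a window. For arbitrary kernels and $i\ne j$,*

$$\bar q_{ij}([0,L\ell])\le\sum_{\text{blocks }J}\operatorname{miss}(J)+\sum\ \prod_{l=1}^k\bar q_{i_{l-1}i_l}(J_l). \tag{3.2}$$

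*The second sum is over chains of distinct states from $i$ to $j$, and over successive windows $J_1,\dots,J_k$ with disjoint interiors.*

*(b) Let the kernels be i.i.d., let $G$ be an array of profiles, and let $0\le\delta\le\Delta(G)$. Suppose that for each $M$ there is an $\ell$ such that*

$$n\le\ell\lambda^{\delta+o(1)},\qquad \mathbb E\operatorname{miss}([0,\ell])\le\lambda^{-M},\qquad \bar q_{ab}([0,2|I|\ell])\preceq G_{ab}\ \ (a\ne b).$$

*Then $\bar q_{ij}([0,n])\preceq(R_\delta G)_{ij}$.*

**Proof.** *Part 1.* Start in $U_i$ at any time. Outside an event bounded by the first sum in (3.2), every later block contains a visit to $U$. Any two consecutive visits then lie in a union of two adjacent blocks.

Stop at the first visit to $U_j$. Take the last visit to $U_i$ and the next set $U_{i_1}$ visited. Then take the last visit to $U_{i_1}$ and the next set visited, and so on. This produces a chain of distinct states, with each passage contained in at most two blocks. Merge successive passages whenever they share a block.

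The resulting passages lie in windows with disjoint interiors. By the strong Markov property, the conditional probability of a visit to $U_a$ followed by a visit to $U_b$ within $J$ is at most $\bar q_{ab}(J)$. This proves (a).

*Part 2.* Fix $s\geq0$ and $0<\eta<1$. Apply (3.2) with $L=\lceil n/\ell\rceil$. For large $M$, Markov's inequality bounds the first sum by $\lambda^{-\max G_{ab}(0)}$, outside an event of probability $\lambda^{-s-1}$.

Take a finite grid of $[0,s+\delta+1]$ on whose cells each $G_{ab}$ varies by at most $\eta$. For a pair $(a,b)$, define the *rank* of a window $J$ to be the largest grid point $r$ with $\bar q_{ab}(J)>\lambda^{-G_{ab}(r)+\eta}$, or $0$ if there is none. A window has rank $r$ with probability at most $\lambda^{-r}$. If its rank $r$ is not the top grid point, then $\bar q_{ab}(J)\le\lambda^{-G_{ab}(r)+2\eta}$.

There are at most $\lambda^{\delta+o(1)}$ windows, and they split into a bounded number of independent families. By Chernoff's bound, for every $r$ the number of windows of rank $r$ is at most $\lambda^{(\delta-r)^++\eta}$, outside an event of probability $o(\lambda^{-s-1})$.

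Next consider the event that some product in (3.2) has ranks with $\sum_l(r_l-\delta)^+>s+\eta$. Keep only its windows with $r_l>\delta$. They are independent, so a union bound shows that this event has probability at most $\lambda^{-s-\eta+o(1)}$. Off this event, no product contains a window of top rank.

Outside all these events, group the products by their chains and ranks. The second sum is then at most a constant times

$$\max\prod_l\lambda^{(\delta-r_l)^+-G_{i_{l-1}i_l}(r_l)+3\eta}\le\lambda^{-(R_\delta G)_{ij}(s+\eta)+3|I|\eta},$$

where the maximum is subject to $\sum_l(r_l-\delta)^+\le s+\eta$. The exceptional events have total probability less than $\lambda^{-s}$. Since $\eta$ is arbitrary and $R_\delta G$ is continuous, (b) follows. Q.E.D.

**Theorem 1.** *Let the kernels be i.i.d. Suppose that $D(h,G)$ holds, with $|I|\ge2$ and $\Delta=\Delta(G)>0$. Let $n$ have order $h+\delta$, and let $i\ne j$.*

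*(a) If $0\le\delta\le\Delta$, then $\bar q_{ij}([0,n])\preceq(R_\delta G)_{ij}$.*

*(b) If $0<\delta<\Delta$, then for all $s\ge0$ and $\eta>0$,*

$$\mathbb P\{\underline q_{ij}([0,n])\ge\lambda^{-(R_\delta G)_{ij}(s)-\eta}\}\ge\lambda^{-s-\eta}.$$

*For $s=0$ this probability tends to one.*

*(c) $D(h+\Delta,G')$ holds for the reduced array, with the sets $U_C=\bigcup_{i\in C}U_i$.*

**Proof.** *Part 1.* Put $\ell=n_0\lceil\varepsilon^{-2}\rceil$, which has order $h$. By (D1), submultiplicativity and independence,

$$\mathbb E\operatorname{miss}([0,\ell])\le2^{-1/\varepsilon^2}. \tag{3.3}$$

Lemma 2(b) and (D2) now give (a).

*Part 2.* Let $0<\delta<\Delta$. Define $\operatorname{hold}_a(J)$ as the infimum, over starting points in $U_a$, of the probability of ending $J$ in $U_a$ without having visited $U\setminus U_a$. Then

$$\operatorname{hold}_a(J)\ge1-\operatorname{out}(J)-\sum_{c\ne a}\bar q_{ac}(J). \tag{3.4}$$

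By (D1) and (a), $\mathbb P\{\operatorname{hold}_a(J)\ge\frac12\}\to1$, uniformly over intervals with length between $n_0$ and $n$.

Fix $a\ne b$, $r\ne\delta$ and a small $\eta>0$. We claim that

$$\underline q_{ab}([0,n])\ge\lambda^{-G_{ab}(r)+(\delta-r)^+-4\eta} \tag{3.5}$$

holds w.h.p. if $r<\delta$, and with probability at least $\lambda^{\delta-r-2\eta}$ if $r>\delta$.

Take the length $n_1$ given by (D3) for $(a,b,r,\eta)$. Place $L\ge\lambda^{\delta-o(1)}$ disjoint intervals $[t,t+n_1]$ in the middle third of $[0,n]$. Call such an interval *good* if $\underline q_{ab}\ge\lambda^{-G_{ab}(r)-\eta}$ on it. This has probability $p\ge\lambda^{-r-\eta}$. Call it *usable* if, in addition,

$$\operatorname{hold}_a([0,t])\ge\tfrac12,\qquad \operatorname{hold}_b([t+n_1,n])\ge\tfrac12.$$

Let $Z$ and $Z'$ count the good and the usable intervals. The three conditions on an interval are independent. So $Z$ is binomial with parameters $(L,p)$, and $Z'\le Z$ has mean $(1-o(1))Lp$.

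For each usable interval, consider the paths which hold at $U_a$ until time $t$, are in $U_b$ at time $t+n_1$, and then hold at $U_b$. These events are disjoint for different intervals, because the first visit to $U_b$ identifies the interval. Hence

$$\underline q_{ab}([0,n])\ge\tfrac14Z'\lambda^{-G_{ab}(r)-\eta}.$$

If $r+2\eta<\delta$, then $Lp\to\infty$ and $\mathbb E(Z-Z')=o(Lp)$, so $Z'\ge Lp/2$ w.h.p. If $r>\delta$, then

$$\mathbb P\{Z'\ge1\}\ge(\mathbb EZ')^2/\mathbb EZ^2\ge\tfrac13\min(1,Lp).$$

This proves the claim.

Now take a minimizing chain in (2.4). By continuity, any $r_l$ equal to $\delta$ can be lowered slightly at an arbitrarily small cost. Split $[0,n]$ into $k$ nearly equal parts, and apply (3.5) to the $l$th link on the $l$th part. The parts are independent, and $\underline q_{ac}(J\cup J')\ge\underline q_{ab}(J)\,\underline q_{bc}(J')$ for adjacent intervals. This gives (b). When $s=0$, all the $r_l$ are below $\delta$, so the bound holds w.h.p.

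*Part 3.* Let $U'$ be the union of the sets $U_C$, and use primes for quantities defined with $U'$. Fix $\eta>0$. By (b), (3.4) and continuity in $\delta$, if $n'$ has order slightly less than $h+\Delta$ then, w.h.p.,

$$\underline q_{ij}([0,n'])\ge\lambda^{-\eta}\quad\text{for all pairs } i\to j. \tag{3.6}$$

Every state leads to a closed class. Use $n'$ steps to reach $U$, and $n'$ more to reach $U'$. This shows that $\mathbb E\operatorname{miss}'([0,2n'])\le1-\frac14\lambda^{-\eta}$. Therefore $\operatorname{miss}'$ tends to zero in probability on an interval of length $2n'\lambda^{2\eta}$. Letting $\eta\to0$ slowly with $\varepsilon$, we obtain $n_2$ of order $h+\Delta$ with $\operatorname{miss}'([0,n_2])\to0$.

On $[0,n_2]$ we have

$$\operatorname{out}'\le\operatorname{miss}'+\operatorname{out}+\sum\bar q_{ij},$$

where $i$ runs over the members of closed classes and $j$ over the discarded states. For these pairs $(R_\Delta G)_{ij}(0)>0$, so the sum tends to zero in probability by (a). This is the new (D1).

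The new (D2) follows from (a) by summing over the members of the classes. For the new (D3), fix $i_0\in C$ and $j\in D$. Then

$$\underline q_{CD}([0,2n'])\ge\Big(\min_{i\in C}\underline q_{ii_0}([0,n'])\Big)\,\underline q_{i_0j}([n',2n']).$$

The two factors are independent. Apply (3.6) to the first, and (b) with continuity in $\delta$ to the second. Q.E.D.

It remains to start the induction for (1.1).

**Lemma 3.** *Assume A2.1–A2.3 and (3.1), and let $\xi_n=\zeta_n$. Let $U_i$ be the ball of radius $\rho(\varepsilon)$ about $z_i$. If $\rho(\varepsilon)\to0$ slowly enough, then $D(0,(G_{ij}))$ holds.*

**Proof.** *Part 1.* Fix $T$. The measures $dt\,\nu_t(d\xi)$ on $[0,T]\times\Xi$ form a compact space in the weak topology. Let $\nu^\varepsilon=dt\,\delta_{\xi_{\lfloor t/\varepsilon\rfloor}}$ and $\bar\nu=dt\,\mu$. We use two facts.

**(F1)** $\nu^\varepsilon$ satisfies the large deviation principle with speed $1/\varepsilon$ and good rate function $\mathcal H$.

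This is the sample path form of Sanov's theorem [13]. In particular, each neighborhood of $\bar\nu$ is missed with probability at most $\lambda^{-\kappa}$, for some $\kappa>0$.

**(F2)** For nonrandom samples with $\nu^\varepsilon\to\nu$, and with $X_0\to x$, the linear interpolation of $X$ satisfies the large deviation principle on paths from $x$, with action $\frac12\int_0^T|\dot\phi-b(\phi,\nu_t)|^2dt$.

To see this, let $\Phi(x,\nu,w)$ solve $\phi(t)=x+\int_0^tb(\phi(v),\nu_v)\,dv+w(t)$. By Gronwall's inequality, $\Phi$ is jointly continuous. Let $w^\varepsilon$ interpolate the sums $\varepsilon\sum_{k<n}\psi_k$. Gronwall's inequality, (3.1) and Gaussian tail bounds show that the interpolation of $X$ is exponentially equivalent to $\Phi(X_0,\nu^\varepsilon,w^\varepsilon)$. Mogulskii's theorem and the contraction principle for convergent maps [14] give (F2).

By compactness, a bound from (F2) that is valid for all $(x,\nu)$ in a compact set holds uniformly on a neighborhood of that set, up to a factor $\lambda^\eta$.

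*Part 2: (D2).* Temporarily use closed balls of a small fixed radius $\rho$ about *all* the critical points $z_a$. Every solution of $\dot x=\bar b(x)$ comes within $\rho/2$ of a critical point within a fixed time $T_0$. By (F1) and (F2), $\mathbb E\operatorname{miss}([0,T_0/\varepsilon])\le\lambda^{-\kappa}$ for some $\kappa>0$. So for each $M$, this expectation is at most $\lambda^{-M}$ on an interval $[0,T/\varepsilon]$ with $T$ large.

For any fixed $T$ and $s'>s$, apply (F2) on the compact set $\{\mathcal H\le s'\}$. By (F1), $\nu^\varepsilon$ lies outside a neighborhood of this set with probability less than $\lambda^{-s}$. With Lemma 1, this gives

$$\bar q_{ab}([0,T/\varepsilon])\preceq(G(z_a,z_b;\cdot)-c\rho)^+,$$

where $c$ does not depend on $T$ or $\rho$. Lemma 2(b) with $\delta=0$, together with (2.1), gives $\bar q_{ij}([0,n])\preceq(G_{ij}-c'\rho)^+$ for every $n$ of order $0$. Shrinking the balls decreases $\bar q_{ij}$. So (D2) holds whenever $\rho(\varepsilon)\to0$.

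*Part 3: (D1).* Fix a small $\rho$. Each $z_i$ is asymptotically stable. So there are $\rho'$ and $T$ such that solutions starting within $\rho'$ of $z_i$ stay within $\rho/2$, and are within $\rho'/2$ at time $T$. Apply (F1), (F2) and a union bound over stretches of $T/\varepsilon$ steps. For some $\kappa>0$, w.h.p., a chain which enters a $\rho'$-ball stays in the $\rho$-ball until time $\lambda^\kappa$, with $P$-probability tending uniformly to one.

From any $x$, the interior of a $\rho'$-ball can be reached with $\nu_t=\mu$ at cost less than any given $\eta$. Indeed, follow the flow towards a critical point. If this is not a local minimum, move a short distance to a point below its level and continue. This ends after finitely many moves. By compactness, the time needed is bounded by some $T_1$.

Thus, for the $\rho'$-balls, $\mathbb E\operatorname{miss}([0,T_1/\varepsilon])\le1-\lambda^{-2\eta}$. They are therefore reached within $\lambda^{3\eta}$ steps with probability tending to one. For $3\eta<\kappa$, it follows that $\operatorname{out}([0,\lambda^{3\eta}])\to0$ in probability for the $\rho$-balls. A diagonal choice gives (D1) for all sufficiently slowly decreasing $\rho(\varepsilon)$.

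*Part 4: (D3).* Choose controls leading from $z_i$ to $z_j$, with $\mathcal H\le s$ and cost less than $G_{ij}(s)+\eta/2$. Precede them by one unit of time with $\nu_t=\mu$. In that time any point within $\rho$ of $z_i$ can be steered to $z_i$ at cost $O(\rho^2)$.

The lower bounds in (F1) and (F2) give the inequality in (D3), with $n=T/\varepsilon$, for every small fixed $\rho$. By continuity, only countably many pairs $(s,\eta)$ are needed. So (D3) holds for sufficiently slowly decreasing $\rho(\varepsilon)$. Q.E.D.

## 4. Large Time Behavior with a Reused List

For a state $i$ of the procedure, let $U_i$ be the $\rho(\varepsilon)$-neighborhood of its set of minima.

**Theorem 2.** *Assume A2.1–A2.3, (1.2) and (3.1). Let $m\to\infty$ and $\varepsilon\log m\to\theta\in[0,\infty]\setminus\mathcal C$. There is a radius $\rho(\varepsilon)\to0$ for which the following holds.*

*Let $n$ have order $h\in(0,\infty)$, where $h$ is neither $\theta$ nor a reduction level of the procedure with parameter $\theta$. Then, in $\mathbb P$-probability,*

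$$\sup_xP_{0,x}\Big\{X_n\notin\bigcup_{i\in I(h)}U_i\Big\}\to0. \tag{4.1}$$

*If $h>\theta$, suppose further that $n$ is a multiple of $m$. Then for distinct $i,j\in I(h)$, in $\mathbb P$-probability,*

$$\sup_{x\in U_i}\big|\varepsilon\log P_{0,x}\{X_n\in U_j\}+g_{ij}(h)\big|\to0. \tag{4.2}$$

**Remark.** For $h>h^\theta$, (4.1) says that the process is near $K^\theta$, wherever it started. The supremum over $x$ is taken for the given list, so the starting point may depend on the list.

**Proof.** *Part 1.* Any $m$ consecutive terms of (1.2) are i.i.d., and a shift of (1.2) does not change its law.

For i.i.d. samples, Lemma 3 and repeated use of Theorem 1(c) give property $D$ at every level of the procedure with $\theta=\infty$. Between levels, (4.1) follows from (D1), and (4.2) follows from Theorem 1(a),(b) at $s=0$. This proves the theorem for $h<\theta$.

If $\theta>h^\infty$ and $h>\theta$, there is only one state. Apply (D1) to the last $n_0\le m$ steps to get (4.1).

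In the remaining cases we shall find sets $\Omega_\varepsilon$ of lists, with $\mathbb P(\Omega_\varepsilon)\to1$, having the following property. For every choice of one list from each $\Omega_\varepsilon$, the nonrandom kernel of one complete pass satisfies $D(0,g)$, where $g$ is the array of constants produced by freezing. Here time is counted in passes.

*Part 2.* Suppose that $\theta>0$, and that freezing occurs from the level $h'<\theta$. Then $m$ has order strictly between $h'$ and the next level of the unfrozen procedure. Put $J_1=[0,m]$ and $J_2=J_1+\lfloor m/2\rfloor$. By Theorem 1 and (D1), there is $\eta(\varepsilon)\to0$ such that, w.h.p.,

$$\operatorname{out}(J_1)\le\eta,\qquad \underline q_{ij}(J_1)\ge\lambda^{-g_{ij}-\eta},\qquad \max\{\bar q_{ij}(J_1),\bar q_{ij}(J_2)\}\le\lambda^{-g_{ij}+\eta}. \tag{4.3}$$

Let $\ell=\lfloor m/(8|I|)\rfloor$, which exceeds the block length in (3.3). Up to periodicity there are only $m$ intervals of length $\ell$. By (3.3) and Markov's inequality, w.h.p. all of them satisfy

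$$\operatorname{miss}(J)\le2^{-1/(2\varepsilon^2)}. \tag{4.4}$$

Let $\Omega_\varepsilon$ be the set where (4.3) and (4.4) hold. The first two inequalities in (4.3) give (D1) and (D3), with one pass.

For (D2), apply (3.2) over $\lambda^{o(1)}$ passes, with block length $\ell$. There are $\lambda^{o(1)}$ windows. Each has length at most $m/4$, and so lies in a translate of $J_1$ or $J_2$ by a multiple of $m$. By (4.3), (4.4) and the triangle inequality for $g$, the right side of (3.2) is at most $\lambda^{-g_{ij}+o(1)}$. This is (D2).

*Part 3.* Suppose that $\theta=0$. Fix $t>0$ and a continuous $f$ on $\Xi$ with $\int f\,d\mu=0$.

The list has at most $m^2=\lambda^{o(1)}$ stretches of length at most $t/\varepsilon$. By Hoeffding's inequality, the largest absolute sum of $f$ over such a stretch is $o(1/\varepsilon)$ in probability. Any $t/\varepsilon$ consecutive terms of (1.2) consist of at most two such stretches and some complete passes. The complete passes contribute at most $(t/\varepsilon)\,|m^{-1}\sum_{k<m}f(\zeta_k)|$. This is also $o(1/\varepsilon)$, because $m\to\infty$.

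A diagonal argument over countably many $(f,t)$ now gives sets $\Omega_\varepsilon$ on which, for each $T$, $\nu^\varepsilon\to\bar\nu$ uniformly in the list and in the starting time.

On these sets, Parts 2–4 of the proof of Lemma 3 apply with $\nu_t=\mu$ and $s=0$. There are no exceptional samples, the estimates are uniform in the starting time, and the deterministic bound (3.2) takes the place of Lemma 2(b). They give (D1) and (D2) with the constants $g_{ij}=G_{ij}(0)$. Since $m$ has order $0$, these two properties also hold when time is counted in passes.

For (D3), make the transition in $T/\varepsilon$ steps. Then hold in $U_j$, by (3.4), until the first multiple of $m$ which is at least $n_0$ steps later.

*Part 4.* Apply Theorem 1 repeatedly to the kernel of one pass. A number of passes of order $h-\theta$ is a number of steps of order $h$, so this reproduces the procedure after freezing. It gives (4.1) and (4.2) at multiples of $m$, for every choice of lists in $\Omega_\varepsilon$. The convergence is therefore uniform on $\Omega_\varepsilon$, and holds in probability.

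For (4.1) at a general $n$, restart the chain at time $n\bmod m$. The estimate is uniform in the starting point, and the shifted samples have the same law. Q.E.D.

## 5. Applications and Comments

**Two wells.** Define

$$S^\theta_{ij}=\min_{0\le r\le\theta}\,[G_{ij}(r)+r]. \tag{5.1}$$

At $\theta=0$ this is the transition cost for exact gradients. At $\theta=\infty$ it is the cost $S_{ij}$ of [1] for independent samples. It stops changing once $\theta$ reaches a minimizer of $G_{ij}(r)+r$. This is the analogue of the transition in the random energy model.

Let $N=2$, so that $\mathcal C=\{h_1\}$ with $h_1=\min(S^\infty_{12},S^\infty_{21})$. If $\theta<h_1$, the frozen costs are $S^\theta_{ij}-\theta$. If $\theta\ge h_1$, a direction has $S^\theta_{ij}=h_1$ exactly when it has $S^\infty_{ij}=h_1$. In either case,

$$h^\theta=\min(S^\theta_{12},S^\theta_{21}),\qquad K^\theta=\{z_2\}\ \text{ if } S^\theta_{12}<S^\theta_{21}. \tag{5.2}$$

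**Why functions are needed.** Let $N=3$. Suppose that the first reduction, at level $h_1$, only discards state 2, and that freezing comes next. Applying (2.4) twice, the route $1,2,3$ contributes to $g_{13}+\theta$ the value

$$\min\big\{G_{12}(r_1)+r_1+G_{23}(r_2)+r_2-h_1:\ r_1\le\theta,\ r_2\le\theta,\ r_1+r_2\le\theta+h_1\big\}.$$

Substituting (5.1) into the classical formulas would give $S^\theta_{12}+S^\theta_{23}-h_1$, which omits the last constraint. The process stays in well 2 for only about $e^{h_1/\varepsilon}$ steps. The two helpful stretches must lie this close together in the list, and the last constraint is the condition for such a pair to exist.

**The loss in the objective.** Put $S=\max_{i,j}G_{ij}(0)$.

**Theorem 3.** *Assume A2.1–A2.3, and let $\theta<\infty$. Every $z\in K^\theta$ satisfies*

$$\bar B(z)-\min\bar B\le2N^{N+1}\beta\sqrt{S\theta}. \tag{5.3}$$

*In particular, $K^\theta$ consists of global minima for $\theta=0$ and for all sufficiently small $\theta$.*

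**Proof.** Give each state a representative minimum, letting a class inherit that of one of its members. Let $B_i$ be the value of $\bar B$ at the representative of $i$. At level $h$, consider the inequalities

$$G_{ji}(0)\le G_{ij}(s)+2(B_i-B_j)+\eta,\qquad i\neq j,\quad 0\le s\le(\theta-h)^+. \tag{5.4}$$

By (2.2) and (2.3), they hold initially with $\eta=\eta_0:=2\beta\sqrt{S\theta}$. After freezing, the restriction on $s$ is immaterial.

Suppose that (5.4) holds, and take a minimizing chain for $(R_\delta G)_{ij}(s)$. Before freezing we have $h+\delta\le\theta$, and only $s\le\theta-h-\delta$ is needed. So each $r_l\le\theta-h$, and (5.4) applies to each link.

Use the reversed chain, with all its $r_l=0$, to bound $(R_\delta G)_{ji}(0)$. Since $-\delta\le-(\delta-r_l)^+$, we get (5.4) for $R_\delta G$ with $N\eta$ in place of $\eta$. The procedure has at most $N$ steps, so (5.4) holds throughout with $\eta=N^N\eta_0$.

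If $i\to j$ in a reduction, then (5.4) gives $B_j\le B_i+\eta/2$. So a reduction raises $\min_iB_i$ by at most $\eta/2$. It also merges only states whose values differ by at most $\eta/2$. There are fewer than $N$ reductions, and (5.3) follows. Q.E.D.

**An example.** Let $d=1$ and $0<\tau\le1$, and take

$$\bar B(x)=-\cos2x-\tau\cos x,\qquad b(x,\xi)=-\bar B'(x)+\xi f(x),$$

with $\xi=\pm1$ equally likely. Here $f\not\equiv0$ is smooth and supported in $(\pi/8,3\pi/8)$, with $|f|\le1$ and $\int f=0$. Each $b(\cdot,\xi)$ is then a gradient. Put $c=\int f^2dx$.

The minima are $z_1=0$ and $z_2=\pi$, and $\bar B(z_2)-\bar B(z_1)=2\tau$. The two maxima have equal height. Let $D_1$ and $D_2$ be the depths of the wells, so that $D_1-D_2=2\tau$ and $D_2>1$. Since $f$ vanishes on the basin of $z_2$, we have $S^\theta_{21}\ge2D_2$ for all $\theta$.

To leave $z_1$, follow $\dot\phi=\bar B'(\phi)$ to the right, up to the maximum, and then descend. The corrections needed at the critical points cost arbitrarily little. On the ascent, give $\nu_t$ the mean $\alpha f(\phi)$, where $0<\alpha\le1$. Then

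$$H(\nu_t|\mu)\le\alpha^2f^2,\qquad u=2\bar B'-\alpha f^2.$$

Use $dt=dx/\bar B'$, and note that $\bar B'\ge1$ on the support of $f$. The entropy is at most $c\alpha^2$, and the Gaussian cost is at most $2D_1-2c\alpha+c\alpha^2/2$. Taking $\alpha=\min(1,\sqrt{\theta/c})$ gives

$$S^\theta_{12}\le2D_1-\tfrac12\min(c,\sqrt{c\theta}).$$

By (5.2),

$$K^\theta=\{z_2\}\quad\text{whenever}\quad 0<\tau<\tfrac18\min(c,\sqrt{c\theta}). \tag{5.5}$$

By (2.3) and the Cauchy–Schwarz inequality, $h_1\ge2D_2/(1+\beta^2)>1$. So no $\theta\le1$ is critical. In this family $N=2$, and $\beta$ and $S$ are bounded. Thus the order $\sqrt\theta$ in (5.3) cannot be improved.

**Decreasing gains and growing cycles.** Let $a_n=A_0/\log(n+A_1)$, with $A_0>0$ and $A_1>1$. Let $m_k\to\infty$ be nonrandom, and use

$$\xi_n=\zeta_{n\bmod m_k}\qquad\text{for } 2^k\le n<2^{k+1}.$$

We say that the algorithm *settles at* a set $K$ if, for every neighborhood of $K$, the fraction of the times $t<n$ which $X_t$ spends there tends to one in probability.

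**Theorem 4.** *(a) Assume A2.1–A2.3. Suppose that $\log m_k/\log2^k\to\gamma\in[0,\infty]$, and put $\theta=\gamma A_0$. If $\theta\notin\mathcal C$ and $A_0>h^\theta$, then the algorithm settles at $K^\theta$.*

*(b) For a given sequence $m_k\to\infty$, the following are equivalent.*

*(i) $\log m_k=o(k)$; that is, the list in use at time $n$ has length $n^{o(1)}$.*

*(ii) For every problem satisfying A2.1–A2.3, and all sufficiently large $A_0$, the algorithm settles at the set of global minima of $\bar B$.*

**Proof.** For (a), set $\varepsilon=A_0/\log2^k$. On the $k$th dyadic block the gains are $\varepsilon(1+O(1/k))$, and $\varepsilon\log m_k\to\theta$.

Choose $h\in(h^\theta,A_0)$ with $h\ne\theta$, and put $n=\lceil\lambda^h\rceil$. Then $n=o(2^k)$. For $2^k+n\le t<2^{k+1}$, apply (4.1) on $[t-n,t]$. The supremum in (4.1) makes the dependence of $X_{t-n}$ on the list harmless.

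So $X_t$ lies in any given neighborhood of $K^\theta$ with probability tending to one, uniformly over these $t$. The remaining times have density zero, which proves (a).

If (i) holds, then $\theta=0$. Part (a) and Theorem 3 give (ii) for all $A_0>h^0$.

If (i) fails, then $\log m_k/\log2^k\to\gamma\in(0,\infty]$ along a subsequence. Take the example with $\tau<c/8$, so that $K^\infty=\{z_2\}$ by (5.5). For all large $A_0$, both $A_0$ and $\gamma A_0$ exceed $h^\infty$.

The argument for (a) then applies along the subsequence. The process spends a fraction tending to one of each of these dyadic blocks near the nonglobal minimum $z_2$. Each block is half of the time elapsed at its end, so (ii) fails. Q.E.D.

**What is not covered.** The finitely many values $\theta\in\mathcal C$ and the critical time scales are excluded from Theorem 2. Theorem 4 concerns the fraction of time, and makes no assertion about the first few steps after each change of list length. The independence of the entries of the list is used throughout. Lists arranged by a variance reduction method can have different rare stretches, and are not treated here.
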